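# Stale Quotes Put Sharp Limits on Money-Making Trading Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Chou, Cooperstock, El-Yaniv, Klugerman and Leighton showed that a currency trader who is told the number of days $n$ and the optimal off-line return $\Pi$ can guarantee a profit whenever $\Pi>1$. Their strategy reacts to every quote at once. We ask how much of this *money-making* guarantee survives when quotes are $\tau$ days old.

One day of delay raises the threshold on $\Pi$ from $1$ to between $\lambda^{n-1}$ and $\lambda^n$, where $\lambda=1.4337\ldots$ is a root of $\lambda^5-\lambda^3-2\lambda^2+1$. With three days of delay the threshold is exactly $\max_j (n/j)^j$, the same as for a trader who never sees a quote. Both lower bounds hold for randomized strategies. Three cannot be replaced by two: for large $n$, the threshold at delay two is smaller by an exponential factor.

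We also treat the adversary who moves the rate by a fixed ratio $\alpha$ and announces the number of favorable days. Here we give an exact criterion for deterministic money-making, for every delay and horizon. For $\tau\ge2$, the critical fraction of favorable days is a devil's staircase in $\alpha$ on the range $\tau<1+\alpha<(\tau+1)^{\tau+1}/\tau^\tau$.

## 1 Introduction

A statistical adversary may choose any input that has certain announced features [12]. For two-way currency trading, Chou et al. [2] found that very little needs to be announced. If the player knows the horizon and the off-line return, he can make money whenever the off-line player can. The same holds if the rate moves by a fixed ratio and he knows the number of favorable moves, even if that number is one.

These strategies depend on stopping in time. The player risks more and more until a favorable move occurs, and then cuts his position before the next move. But a "day" in this model can be a single price tick, and an order may be executed several ticks after the quote that prompted it. We study how far the money-making property can be extended to such a player.

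### 1.1 Techniques for analyzing delayed information

Two-way trading was analyzed competitively in [4] and against statistical adversaries in [2]; see also [1, Chapter 14]. Money-making is shown in [2] to fail if $n$ or $\Pi$ is withheld. We keep both and delay the quotes. We know of no earlier bounds for this problem.

In mathematical finance, Kabanov and Stricker [7] characterized the absence of arbitrage under delayed information by the existence of a suitable probability measure. Lemma 1(b) below is an elementary finite version of that duality. Ichiba and Mousavi [6] and Dolinsky and Zouari [3] studied super-replication in binomial markets with delay. In those markets every path is possible and there is no arbitrage. A statistical adversary excludes paths, and the problem becomes to decide whether the remaining paths support such a measure.

This leads to the Lovász local lemma. Shearer [14] found the exact condition under which events with a given dependency graph can always be avoided together; see also [13]. The case of events on a line with bounded dependence range is treated in [10, 11]. We use Shearer's polynomial and his ratio argument. Haeupler, Saha and Srinivasan [5] bound the number of events that must be accepted when the local lemma fails. We need the exact number for events on a line, under a bound on each event's probability given the distant past.

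### 1.2 Summary of Results

- Against the $(n,\Pi)$ adversary, the threshold for money-making with delay one lies between $\lambda^{n-1}$ and $\lambda^n$.
- With delay three or more, the threshold equals that of a *blind* player, for every $n\ge2$. It is asymptotic to $e^{n/e}=(1.4446\ldots)^n$. Randomization does not help in this case or the previous one.
- With delay two, the deterministic threshold grows at an exponential rate strictly between these two rates. We do not determine that rate.
- Suppose each of $n$ events has probability at most $p\le 1/2$ given all events more than $\tau\ge2$ steps earlier. We determine exactly how many of them can be forced to occur. The answer is obtained by iterating an explicit map $\Phi$.
- Against the fixed-ratio adversary, we obtain a necessary and sufficient condition for deterministic money-making at every delay. For $\tau\ge2$ and $\tau<1+\alpha<(\tau+1)^{\tau+1}/\tau^\tau$, the critical fraction of favorable days is continuous in $\alpha$ and locks onto every rational value in $(0,1/\tau)$.

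We set up the model in § 2 and solve the problem about events in § 3. The two adversaries are treated in § 4 and § 5. All proofs are in the appendix.

## 2 Definitions and notation

The game has $n$ days. On day $t$ the dollar value of the yen is multiplied by $x_t>0$. Thus $n$ always counts rate changes, and our $(n,\Pi)$ adversary is called $(n+1,\Pi)$ in [2]. Write $H_t=(x_1,\dots,x_t)$, which is empty for $t\le0$.

We use the normal form of [2]. The player holds a fraction $s_t\in[0,1]$ of his wealth in yen during day $t$. His return and the off-line return are
$$R(x)=\prod_{t=1}^n\bigl(1+s_t(x_t-1)\bigr),\qquad \mathrm{OPT}(x)=\prod_{t=1}^n\max\{1,x_t\}.$$
A strategy has *delay* $\tau$ if $s_t$ is a function of $H_{t-\tau-1}$. The model of [2] is $\tau=0$. A strategy is *blind* if no $s_t$ depends on $x$.

An adversary is a set of sequences known to the player.

- The *strong* adversary $(n,\Pi)$, with $\Pi>1$, consists of all $x$ with $\mathrm{OPT}(x)=\Pi$.
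- The *weak* adversary $(\alpha,m,n)$, with $\alpha>1$ and $1\le m\le n$, has $x_t=\alpha$ on $m$ *good* days and $x_t=1/\alpha$ on the others. We put $\beta=1/(1+\alpha)$.

A strategy is *money-making* if $R(x)>1$ for every sequence of the adversary. For a randomized strategy we require expected return greater than $1$ on every fixed sequence. This covers a player who divides his capital among separately managed accounts.

*Stakes* are numbers $h_t\ge0$ that depend only on $H_{t-\tau-1}$. Their *gain* is $\sum_t h_t(x_t-1)$.

A random sequence with finitely many values in $[0,\infty)^n$ is *$\tau$-fair* if $\mathbf E[x_t\mid H_{t-\tau-1}]\le1$ for all $t$. It is *strongly $\tau$-fair* if
$$\mathbf E\Bigl[(x_t-1)\prod_{i\in U}x_i \Bigm| H_{t-\tau-1}\Bigr]\le0$$
for all $t$ and every set $U$ of days in $[t-\tau,t-1]$, including the empty set.

**Lemma 1** *Let $\Omega\subseteq[0,\infty)^n$, and consider strategies with delay $\tau$.*

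*(a) If $\Omega$ is bounded and some bounded stakes have gain at least $\delta>0$ on $\Omega$, then some deterministic strategy is money-making on $\Omega$. Constant stakes give a blind strategy.*

*(b) If $\Omega$ is finite, a deterministic money-making strategy exists if and only if no $\tau$-fair sequence takes all its values in $\Omega$.*

*(c) If a strongly $\tau$-fair sequence takes all its values in $\Omega$, then no randomized strategy is money-making on $\Omega$.*

Zero entries are only a convenience, as the next lemma shows.

**Lemma 2** *If a $\tau$-fair sequence always has $\mathrm{OPT}>\Pi$, then no deterministic strategy with delay $\tau$ is money-making against $(n,\Pi)$. If the sequence is strongly $\tau$-fair, the same holds for randomized strategies.*

## 3 Forcing good days in a fair market

Fix $\tau\ge1$ and $0<p<1$. Let $\xi$ be a random $0/1$ sequence, and call day $t$ good if $\xi_t=1$. Then $\xi/p$ is $\tau$-fair precisely when
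$$\Pr[\xi_t=1\mid \xi_1,\dots,\xi_{t-\tau-1}]\le p\quad\text{for all }t. \tag{1}$$
We want to know how many good days such a sequence can have with certainty.

Call a set of days *sparse* if any two of them differ by more than $\tau$. For a finitely supported weight vector $w$, Shearer's polynomial is
$$Z(w)=\sum_{S\text{ sparse}}(-1)^{|S|}\prod_{t\in S}w_t .$$
Let $Z_t$ and $Y_t$ be its values when $w$ is restricted to the days $\le t$ and to the days $\ge t$, respectively. Then
$$Z_t=Z_{t-1}-w_tZ_{t-\tau-1},\qquad Y_t=Y_{t+1}-w_tY_{t+\tau+1}. \tag{2}$$

We regard day $t$ as the interval $(t-1,t]$ and allow days to be split. A real interval $I$ has weights $w(I)_t=p\,|I\cap(t-1,t]|$, and its *days* are those of positive weight. Define
$$\Phi(u)=\min\{v>u: Z(w((u,v]))=0\},$$
with $\Phi(u)=\infty$ if there is no such $v$, and $\Phi(\infty)=\infty$. Informally, an adversary who starts at time $u$ needs until time $\Phi(u)$ to force one good day.

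**Lemma 3**

*(a) Let $I=(u,v]$ be bounded, with $v\le\Phi(u)$. If $0\le w'\le w(I)$ and $w'\ne w(I)$, then $Z(w')>0$.*

*(b) $\Phi(u)\ge u+1/p$, with equality if $\tau p\ge1$.*

*(c) $\Phi(u+1)=\Phi(u)+1$. Either $\Phi\equiv\infty$, or $\Phi$ is finite and strictly increasing. It is continuous in $(u,p)$ as an extended real function, and strictly decreasing in $p$ where finite.*

The next two lemmas show that $m$ good days take time exactly $\Phi^m(0)$, the $m$th iterate. The first gives the player's strategy, in which the $j$th good day pays for all stakes placed between times $\Phi^{j-1}(0)$ and $\Phi^j(0)$.

**Lemma 4** *If $\Phi^m(0)>n$, there are stakes with delay $\tau$ such that $\sum_t h_t(\xi_t-p)>0$ for every $\xi\in\{0,1\}^n$ with at least $m$ ones.*

The adversary places one good day in each of these intervals. The difficulty is that consecutive intervals usually share a day, and they must not both choose it.

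**Lemma 5** *Let $\tau\ge2$, $p\le1/2$ and $\Phi^m(0)\le n$. There is a random $\xi\in\{0,1\}^n$ with exactly $m$ ones such that $\xi/p$ is $\tau$-fair. If $\tau=3$ and $p\ge1/3$, it is strongly $3$-fair.*

So for $\tau\ge2$ and $p\le1/2$, a sequence satisfying (1) can have at least $m$ ones with certainty if and only if $\Phi^m(0)\le n$. For $m=1$ this is Shearer's condition.

## 4 Games against the strong adversary

Let $\lambda=1.433752\ldots$ be the unique root greater than $1$ of
$$\lambda^5-\lambda^3-2\lambda^2+1=0, \tag{3}$$
and let $B_n=\max_{j\in\{1,\dots,n\}}(n/j)^j=(1-o(1))\,e^{n/e}$.

**Theorem 1** *Consider the $(n,\Pi)$ adversary with $n\ge2$.*

*(a) If $\Pi>\lambda^n$, some deterministic strategy with delay $1$ is money-making. If $\Pi<\lambda^{n-1}$, no strategy with delay $1$ is, even a randomized one.*

*(b) If $\Pi>B_n$, some deterministic blind strategy is money-making. If $\Pi<B_n$, no strategy with delay $3$ or more is, even a randomized one.*

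*(c) If $n$ is large enough and $\Pi\ge e^{(1/e-10^{-9})n}$, some deterministic strategy with delay $2$ is money-making. If $\Pi<(5/2)^{2\lfloor n/5\rfloor}$, no deterministic strategy with delay $2$ is.*

For large $n$, the off-line return per day that a deterministic player needs is therefore as follows.

| Delay | Required $\Pi^{1/n}$ |
|---|---|
| $0$ (see [2]) | $1$ |
| $1$ | $\lambda\approx1.4338$ |
| $2$ | at least $(5/2)^{2/5}\approx1.4427$, strictly below $e^{1/e}$ |
| $3$ or more, or blind | $e^{1/e}\approx1.4447$ |

Almost all the damage is done by the first day of delay. We have not optimized the constant $10^{-9}$.

The strategy in (a) comes from a potential function. Its argument is the off-line return still to come, discounted by $\lambda$ per day.

**Lemma 6** *There are functions $F,\theta:(0,\infty)\to[0,\infty)$ such that $F(v)\le v$, $\theta(v)\le\lambda v$, $F(v)=0$ for $v\le1$, $F(v)>1$ for $v>\lambda$, and*
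$$x+\theta(v)\left(F\Bigl(\frac{\lambda v}{\max\{1,x\}}\Bigr)-1\right)\ge F(v)\qquad\text{for all }v>0,\ x\ge0. \tag{4}$$

## 5 Games against the weak adversary

Without delay, one good day is enough to make money [2]. With delay, the exact requirement is as follows.

**Theorem 2** *Consider the $(\alpha,m,n)$ adversary and delay $\tau\ge1$, and define $\Phi$ with $p=\beta$.*

*(a) For $\tau\ge2$, a deterministic money-making strategy exists if and only if $\Phi^m(0)>n$.*

*(b) For $\tau=1$, one exists if and only if $m\lceil\Phi(0)\rceil>n$. Randomization does not change this condition.*

*(c) For $\tau\ge1+\alpha$, the condition in (a) is $m>\beta n$, and a blind strategy then suffices. If $\alpha\le2$ and $\tau\ge3$, randomization does not change this condition.*

The theorem also decides when a delayed player can beat the off-line buy-and-hold strategy, as the player of [2] does. We have $R(x)/\prod_t x_t=\prod_t\bigl(1+(1-s_t)(1/x_t-1)\bigr)$, which is the same game with good and bad days exchanged. Hence, for $0<m<n$, a deterministic player can guarantee more than $\max\{1,\alpha^{2m-n}\}$ exactly when the condition of Theorem 2 holds for $\min\{m,n-m\}$.

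### 5.1 Some properties of the threshold

Let $m_\tau(n)$ be the least $m$ that allows deterministic money-making.

**Theorem 3** *For $\tau\ge2$, the limit $c_\tau(\alpha)=\lim_n m_\tau(n)/n$ exists and is continuous and nonincreasing in $\alpha$.*

- *If $1+\alpha\le\tau$, then $c_\tau(\alpha)=\beta$.*
- *If $1+\alpha\ge(\tau+1)^{\tau+1}/\tau^\tau$, then $c_\tau(\alpha)=0$, and one good day suffices.*
- *Between these ranges, $c_\tau$ takes every rational value in $(0,1/\tau)$ on an interval of positive length, and the union of these intervals is dense.*

### 5.2 Implementation notes

To compute $\Phi(u)$ for $p=\beta$, run (2) on the weights of $(u,\infty)$ until the first day $d$ with $Z_d\le0$. Then $\Phi(u)=d-1+Z_{d-1}/(pZ_{d-\tau-1})$. Stopping at day $n$, we can test the condition of Theorem 2 with $O(n)$ arithmetic operations.

For the parameters $\alpha=1.01$ and $n=500$ plotted in [2], the player needs $1$ good day with no delay, $167$ with delay one, and $249$ with any longer delay.

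Our results concern the existence of a guaranteed profit, which may be very small. We leave open the exact rate in Theorem 1(c), and whether randomization helps in the remaining cases of Theorem 2(a).

## References

[1] A. Borodin and R. El-Yaniv. *Online Computation and Competitive Analysis.* Cambridge University Press, 1998.

[2] A. Chou, J. Cooperstock, R. El-Yaniv, M. Klugerman, and T. Leighton. The statistical adversary allows optimal money-making trading strategies. In *Proc. 6th ACM-SIAM Symposium on Discrete Algorithms*, 1995.

[3] Y. Dolinsky and J. Zouari. Market delay and G-expectations. arXiv:1709.09442.

[4] R. El-Yaniv, A. Fiat, R.M. Karp, and G. Turpin. Competitive analysis of financial games. In *Proc. 33rd Symposium on Foundations of Computer Science*, 1992.

[5] B. Haeupler, B. Saha, and A. Srinivasan. New constructive aspects of the Lovász local lemma. *Journal of the ACM*, 58, 2011.

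[6] T. Ichiba and S.M. Mousavi. Option pricing with delayed information. arXiv:1707.01600.

[7] Y. Kabanov and C. Stricker. The Dalang–Morton–Willinger theorem under delayed and restricted information. In *Séminaire de Probabilités XXXIX*, 2006.

[8] A. Katok and B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems.* Cambridge University Press, 1995.

[9] K.M. Khanin and E.B. Vul. Circle homeomorphisms with weak discontinuities. *Advances in Soviet Mathematics*, 3, 1991.

[10] T.M. Liggett, R.H. Schonmann, and A.M. Stacey. Domination by product measures. *Annals of Probability*, 25, 1997.

[11] P. Mathieu and C. Temmel. K-independent percolation on trees. arXiv:1103.1291.

[12] P. Raghavan. A statistical adversary for on-line algorithms. *DIMACS Series in Discrete Mathematics and Theoretical Computer Science*, 7, 1991.

[13] A.D. Scott and A.D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *Journal of Statistical Physics*, 118, 2005.

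[14] J.B. Shearer. On a problem of Spencer. *Combinatorica*, 5, 1985.

## Appendix

### Proof of Lemma 1

(a) Take $s_t=\varepsilon h_t$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we have $\ln R\ge\varepsilon\delta-O(\varepsilon^2)$ uniformly on $\Omega$.

(b) For a fair sequence, $\sum_t s_t(x_t-1)$ has nonpositive mean. Hence $R\le\exp\sum_t s_t(x_t-1)\le1$ for one of its values.

Conversely, form a matrix with a row for each $x\in\Omega$ and a column for each pair $(t,H)$, where $H$ is a possible value of $H_{t-\tau-1}$. The entry is $x_t-1$ if $x$ extends $H$, and $0$ otherwise. If there is no fair sequence, every mixture of rows has a positive entry. By the minimax theorem, some mixture of columns is positive in every row. Its coefficients are stakes, and (a) applies.

(c) Fix a deterministic strategy, and let $R_t$ be its wealth after day $t$. Given $H_{t-\tau-1}$, the numbers $s_1,\dots,s_t$ are fixed. So $R_{t-1}$ is a multilinear polynomial in $x_{t-\tau},\dots,x_{t-1}$ with nonnegative coefficients. Therefore
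$$\mathbf E[R_t-R_{t-1}]=\mathbf E[s_tR_{t-1}(x_t-1)]\le0,$$
and $\mathbf E R\le1$. Now average over the player's random choices. ∎

### Proof of Lemma 2

From the fair sequence $x$, define
$$x'_t=\min\Bigl\{\varepsilon+(1-\varepsilon)x_t,\ \ \Pi\Big/\prod_{i<t}\max\{1,x'_i\}\Bigr\}.$$
Then $x'_t$ is positive and is determined by $H_t$. Since $x$ has finitely many values, $\mathrm{OPT}(x')=\Pi$ always holds for small $\varepsilon$.

A strategy that plays $s_t$ on $x'$ induces one with the same delay that plays $(1-\varepsilon)s_t$ on $x$. The induced strategy earns at least as much. Apply Lemma 1(b) or (c). ∎

### Proof of Lemma 3

(a) Let $d$ be the last day of $I$. For $w=w(I)$ we have $Z_t>0$ for $t<d$, and $Z_d\ge0$. By (2), the ratios $r_t=Z_t/Z_{t-1}$ satisfy
$$r_t=1-\frac{w_t}{r_{t-1}\cdots r_{t-\tau}}.$$
By induction, the ratios for $w'$ satisfy $r'_t\ge r_t$ for $t\le d$. The inequality is strict from the first day on which the vectors differ, because $w_t>0$ on all days of $I$. Hence all $r'_t$ are positive.

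(b) For $I$ as in (a), recurrence (2) gives $Z(w(I))\ge1-p|I|$. An interval of length at most $\tau$ has no two days more than $\tau$ apart, so for such an interval $Z=1-p|I|$.

(c) Periodicity is clear. Let $u<u'$ with $\Phi(u')<\infty$. If $\Phi(u)\ge\Phi(u')$, then $w((u',\Phi(u')])$ contradicts (a) for $I=(u,\Phi(u')]$. So $\Phi(u)<\Phi(u')$. With periodicity, this shows that $\Phi$ is finite everywhere or nowhere. Strict monotonicity in $p$ follows from (a) in the same way.

The function $Z(w((u,v]))$ is continuous in $(u,v,p)$ and positive for $u\le v<\Phi(u)$. If $\Phi(u)$ is finite, the function changes sign there, since its right derivative in $v$ is $-pZ_{\lfloor\Phi(u)\rfloor-\tau}<0$. Continuity of $\Phi$ follows. ∎

### Proof of Lemma 4

By continuity, choose $p'\in(p,1)$ for which $\Phi^m(0)>n$ still holds. In this proof, $\Phi$ and all weights are defined with $p'$.

Let $k\le m$ be least with $\Phi^k(0)\ge n$. Partition $(0,n]$ into the intervals
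$$I_j=\bigl(\Phi^{j-1}(0),\ \min\{\Phi^j(0),n\}\bigr],\qquad 1\le j\le k.$$
Let $f_j$ and $d_j$ be the first and last days of $I_j$, and put $d_0=0$. Let $w^j=w(I_j)$, and let $Y^j_t$ be the corresponding values of $Y_t$. By Lemma 3(a) and (2), $Y^j_t$ is nonnegative and nondecreasing in $t$. It is positive for $t>f_j$ and equals $1$ for $t>d_j$.

Define planned stakes by
$$h_t=\kappa_jY^j_{t+\tau+1}\qquad(f_j\le t\le d_j),$$
where $\kappa_1=1$ and $\kappa_jY^j_{f_j+\tau+1}=\kappa_{j-1}$ for $j\ge2$. Since $h_{d_j}=\kappa_j$, the definitions agree on shared days, and $h$ is positive and nondecreasing.

We claim that for every day $t\ge d_{j-1}-\tau$,
$$h_t\ \ge\ \kappa_jY^j_{t+\tau+1}\ \ge\ \sum_{i\le t+\tau}w^j_ih_i. \tag{5}$$
By (2), the sum telescopes to $\kappa_j(Y^j_{t+\tau+1}-Y^j_{f_j})$, which gives the second inequality. The first is an equality on the days of $I_j$, and follows from monotonicity on later days. For $d_{j-1}-\tau\le t<f_j$, induction on $j$ gives
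$$h_t\ge\kappa_{j-1}=\kappa_jY^j_{f_j+\tau+1}\ge\kappa_jY^j_{t+\tau+1}.$$

Let $T_1<T_2<\cdots$ be the good days. Let $J$ be the first $j\le k$ with $T_j<d_j-\tau$, and put $D=T_J+\tau$. If there is no such $j$, put $J=k$ and $D=n$. The player stakes $h_t$ for $t\le D$ and nothing afterwards. This rule has delay $\tau$.

For $j\le J$ we have $T_j\ge d_{j-1}-\tau$, so (5) applies at $t=T_j$. Moreover, every day $i\le D$ of $I_j$ satisfies $i\le T_j+\tau$. The intervals after $I_J$ have no day $\le D$. Hence
$$p'\sum_{t\le D}h_t\ \le\ \sum_{j\le J}\ \sum_{i\le T_j+\tau}w^j_ih_i\ \le\ \sum_{j\le J}h_{T_j}\ \le\ \sum_{t\le D}h_t\xi_t .$$
Since $p<p'$ and $h_1>0$, the lemma follows. ∎

### Proof of Lemma 5

Let $I_j=(\Phi^{j-1}(0),\Phi^j(0)]$ for $j\le m$. Let its first day $f_j$ have weight $b_j$, and let its last day $d_j$ have weight $a_j$. Say that $I_j$ *overlaps* if its left endpoint is not an integer. In that case $f_j=d_{j-1}$ and $a_{j-1}+b_j=p$.

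Each interval has length at least $1/p\ge2$. So an interval with a non-integer endpoint has at least three days.

**One interval.** Let $w$ be a nonnegative vector on the days $f,\dots,d$ with $Z_t>0$ for $t<d$ and $Z_d=0$. It defines a random day $T$ by $\Pr[T>t]=Z_t$. By (2),
$$\Pr[T=t]=w_tZ_{t-\tau-1},\qquad \Pr[T=t\mid T>t-\tau-1]=w_t\qquad(f\le t\le d). \tag{6}$$

For an overlapping interval with weights $w$ and first weight $b$, we need a family of such vectors. Put $\gamma=Y_{f+\tau+1}/Y_{f+\tau+2}\in(0,1]$. For $y\in[0,p]$, obtain $w[y]$ from $w$ by replacing the first two weights $(b,p)$ with
$$\bigl(y,\ \ p+\gamma(b-y)\bigr).$$
The second of these is at least $b$. Since
$$Z(w)=Y_{f+2}-w_fY_{f+\tau+1}-w_{f+1}Y_{f+\tau+2},$$
we have $Z(w[y])=0$ for all $y$.

The set of $y\in[0,p]$ for which $Z_t(w[y])>0$ for all $t<d$ is relatively open and contains $b$. It is also closed. Indeed, at a limit point all $Z_t$ are nonnegative, and a first zero at $t<d$ would give $Z_{t+1}=-w[y]_{t+1}Z_{t-\tau}<0$. So every $w[y]$ defines a random day.

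**The sequence.** We draw the good days $T_1,\dots,T_m$ in order. For an interval that does not overlap, we use its own weights.

Suppose $I_{j+1}$ overlaps. Let $\rho_j$ be the ratio of the probabilities of $T_j=d_j$ and $T_j=d_j-1$, given $T_1,\dots,T_{j-1}$. Draw $T_{j+1}$ using the vector $w[y]$ of $I_{j+1}$, where
$$y=\begin{cases}0&\text{if }T_j=d_j,\\ b_{j+1}(1+\rho_j)&\text{if }T_j=d_j-1,\\ b_{j+1}&\text{otherwise.}\end{cases}$$
This ensures $T_j<T_{j+1}$.

We must check that $y\le p$. The weight used for day $d_j-1$ is $p$, unless $I_j$ overlaps and has exactly three days. In that case the weight is at least $b_j\ge1-p-a_j$, by Lemma 3(b). Thus (6) gives
$$\rho_j\le\frac{a_j}{\min\{p,\ 1-p-a_j\}}\le\frac{a_j}{p-a_j}=\frac{a_j}{b_{j+1}}, \tag{7}$$
and so $y\le p$.

**Fairness.** Fix $t$ and put $s=t-\tau-1$. If $t$ is a day of no interval, then $\xi_t=0$. Otherwise there are two cases. In each we choose an index $j$ and condition on $T_1,\dots,T_{j-1}$ as well as on $H_s$. It suffices to prove the bounds under this finer conditioning.

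*Case (i): $t$ is not one of the first two days of an overlapping interval.* Then $t$ is a day of exactly one interval $I_j$, and its weight is unmodified. If $T_j\le s$, day $t$ is not good. Otherwise $H_s$ reveals only that $T_j>s$, and (6) bounds the probability that $t$ is good by $p$.

*Case (ii): $t\in\{d,d+1\}$, where $d=d_j=f_{j+1}$.* Write $a=a_j$ and $b=b_{j+1}$. Since $\tau\ge2$, we have $s\le d-2$. So $H_s$ reveals either the value of $T_j\le s$, or only that $T_j>s$. In both situations the conditional mean of $y$ is $b$, by the definition of $\rho_j$. Therefore
$$\Pr[T_{j+1}=d]=b,\qquad \Pr[T_{j+1}=d+1]=p .$$
This settles $t=d+1$. For $t=d$, (6) also gives $\Pr[T_j=d]\le a$, and $a+b=p$.

**Strong fairness.** We now condition further on the event $C$ that all days of a set $U\subseteq(s,t)$ are good. We must again bound the probability that $t$ is good by $p$. Remove $T_1,\dots,T_{j-1}$ from $U$. We may assume that what remains is nonempty and that $C$ has positive probability.

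In case (i), $C$ forces $T_j<t$, so $t$ is not good. The arguments for case (i) hold for every $\tau\ge1$.

In case (ii), suppose first that $U$ contains a day before $d$. That day must be $T_j$, so $b\le y\le p$. If $d\notin U$, each of $T_{j+1}=d$ and $T_{j+1}=d+1$ has probability at most $p$. If $d\in U$, then $T_{j+1}=d$ and day $t=d+1$ is not good.

There remains the case $t=d+1$ and $U=\{d\}$. Let $\pi$ be the probability of $T_j=d$ before conditioning on $C$. Then
$$\Pr[C]=\pi+b,\qquad \Pr[C,\ \xi_{d+1}=1]=\pi(p+\gamma b).$$
So it suffices to show $\pi\le p$.

Here we use $\tau=3$ and $p\ge1/3$. The interval $I_j$ has length $1/p\le3$, and $s=d-3$. If $I_j$ has three days, then $\pi=a\le p$.

If $I_j$ has four days, it overlaps, and $\pi\le a/(1-y')$, where $y'$ is the first weight used for $T_j$. Since $a=p-b$, we need $py'\le b$. From $b_j+2p+a=1$ we get
$$b=b_j+3p-1.$$
If $p^2\le3p-1$, then $py'\le p^2\le b$. Otherwise $p(1-p)<1-2p$. The first inequality of (7) gives $\rho_{j-1}\le p/(1-2p)$, and so
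$$py'\le p\,b_j(1+\rho_{j-1})\le b_j\,\frac{p(1-p)}{1-2p}\le b_j\le b.\qquad∎$$

### Proof of Lemma 6

Let
$$\psi(v)=\lambda v\Bigl(1-\frac1{\lambda^2v-1}\Bigr).$$
By (3), $\psi(\lambda)=1$. In the variable $z=1/v$ we have $\psi=\lambda/z-\lambda/(\lambda^2-z)$. This is convex on $(0,1]$, because $\lambda^2>2$. Its tangent at $z=1/\lambda$ is $L_1(v)=A-M/v$, where
$$M=\lambda^3+\frac{\lambda^3}{(\lambda^3-1)^2}\approx3.72454,\qquad A=1+\frac M\lambda\approx3.59776 .$$
Put $K=3.15$, $L_2(v)=K(1-1/v)$ and $\eta=\lambda(1-1/K)\approx0.97859$. Define
$$F(v)=\begin{cases}
0& v\le1,\\
L_2(v)& 1<v<A/\lambda^3\approx1.2207,\\
\min\{\lambda v-1/\eta,\ \psi(v)\}& A/\lambda^3\le v<A/\lambda^2,\\
\min\{\eta v,\ \lambda v-1\}& A/\lambda^2\le v<A/\lambda,\\
v& v\ge A/\lambda .
\end{cases}$$

**Claim 1:** $F\ge\max\{0,L_1,L_2\}$. In particular, $F(v)>1$ for $v>\lambda$.

For $v<A/\lambda^3$ we have $F=\max\{0,L_2\}$ and $L_2-L_1=(M-K)/v-(A-K)>0$.

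For larger $v$ we have $F\ge\min\{\eta v,\ \lambda v-1/\eta,\ \psi(v)\}$. The first two functions dominate $L_1$ and $L_2$ by the arithmetic-geometric mean inequality, since
$$2\sqrt{\eta M}>3.8>A,\qquad 2\sqrt{\eta K}>3.5>K,$$
$$2\sqrt{\lambda M}>4.621>A+1/\eta,\qquad 2\sqrt{\lambda K}>4.25>K+1/\eta .$$
Convexity gives $\psi\ge L_1$. At $z=0.8$, the tangent to $\psi$ has value $0.6503\ldots$ and slope $-3.1496\ldots$, while $L_2$ has value $0.63$ and slope $-3.15$. This tangent therefore exceeds $L_2$ for $0\le z\le1$, and so $\psi\ge L_2$.

**Claim 2:** For $1<v<A/\lambda$, let $y=\min\{K,F(\lambda v)\}$. Then $y>1$ and $F(v)\le\lambda v(1-1/y)$.

Claim 1 gives $y>1$. For $v\ge A/\lambda^3$, substituting the definition of $F$ gives equality. For smaller $v$ we have $y=F(\lambda v)$, and we distinguish two ranges.

If $v\le1.15$, use $y\ge L_1(\lambda v)=A-(A-1)/v$. It then suffices that
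$$Mv^2-KAv+K(A-1)\ge0 .$$
This quadratic decreases on $[1,1.15]$ and exceeds $0.07$ at $1.15$.

If $1.15\le v<A/\lambda^3$, then $(\lambda^3-\lambda^2)v>1$, so $\psi(\lambda v)>\lambda^2v-1$. Hence $y=\lambda^2v-1/\eta$. We need the nonnegativity of
$$Q(v)=\lambda v^2(y-1)-K(v-1)y\approx2.94729v^3-9.37415v^2+9.69419v-3.21891 .$$
The convex function $Q'$ is below $-0.01$ at both $1.15$ and $1.221$. So on this range $Q(v)\ge Q(1.221)>0.007$. This proves Claim 2, which also gives $F(v)\le v$.

It remains to define $\theta$ and verify (4).

- For $v\le1$, take $\theta=0$.
- For $1<v<A/\lambda$, take $\theta=\lambda v/y$. If $x\le1$, use $F(\lambda v)\ge y$. If $x>1$, use $F(\lambda v/x)\ge y(1-x/(\lambda v))$, which follows from $F\ge\max\{0,L_2\}$ and $y\le K$. In both cases the left side of (4) is at least $\lambda v(1-1/y)\ge F(v)$.
- For $v\ge A/\lambda$, take $\theta=\lambda v/M$. If $x\le1$, use $F(\lambda v)\ge A$. If $x>1$, use $F\ge L_1$. In both cases the left side of (4) is at least $\theta(A-1)=v$. ∎

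### Proof of Theorem 1

**(a) The strategy.** Let $\Pi>\lambda^n$, and put
$$v_t=\lambda^{t-n}\,\Pi\Big/\prod_{i<t}\max\{1,x_i\},\qquad h_1=1,\qquad h_{t+1}=\theta(v_t)h_t .$$
The stakes are bounded, and $h_{t+1}$ depends only on $H_{t-1}$. For $t<n$, (4) gives
$$h_t(x_t-1)\ge h_t\bigl(F(v_t)-1\bigr)-h_{t+1}\bigl(F(v_{t+1})-1\bigr).$$
Also $v_n=\max\{1,x_n\}$, so $x_n\ge F(v_n)$. Summing, the gain is at least $F(v_1)-1$. This is positive because $v_1>\lambda$. Apply Lemma 1(a).

**(a) The lower bound.** While at least three days remain, the adversary appends an independent block chosen from
$$(\lambda^2,0),\qquad(0,\lambda^3,0),\qquad(0,0,\lambda^3).$$
The probabilities are $\lambda^{-2}$, $\lambda^{-3}$ and $\lambda^{-3}(1-\lambda^{-2})$, which sum to $1$ by (3). If two days remain, he appends $(2,0)$ or $(0,2)$ with equal probability. If one remains, he appends $1$. In all cases $\mathrm{OPT}\ge\lambda^{n-1}$.

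The position of day $t$ in its block is determined by $H_{t-2}$. If it is first, then $\mathbf E[x_t\mid H_{t-1}]=1$. If it is second or third, then $\mathbf E[x_t\mid H_{t-2}]=1$ and $x_{t-1}x_t=0$. So the sequence is strongly $1$-fair, and Lemma 2 applies.

**(b) The strategy.** Let $\Pi>B_n$. If exactly $j$ of the $x_t$ exceed $1$, then
$$\sum_t x_t\ge j\,\Pi^{1/j}\ge n(\Pi/B_n)^{1/n}>n .$$
Apply Lemma 1(a) with constant stakes.

**(b) The lower bound.** We have $(n/(j+1))^{j+1}\ge(n/j)^j$ exactly when $n\ge q_j$, where $q_j=(j+1)(1+1/j)^j$.

In the binomial expansion of $(1+1/j)^j$, the first two terms equal $1$. Each later term is at most $(j-1)/(2j)$ times its predecessor. Hence $2(j+1)\le q_j\le3j+1$. The largest $j$ attaining $B_n$ therefore satisfies $2j\le n\le3j$.

Take $p=j/n$ and $\tau=3$. By Lemma 3(b), $\Phi^j(0)=n$. Lemma 5 gives a strongly $3$-fair sequence with $\mathrm{OPT}=p^{-j}=B_n$. Apply Lemma 2.

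**(c) The lower bound.** For $\tau=2$ and $p=2/5$ we have $\Phi(0)=5/2$ and $\Phi(5/2)=5$. Apply Lemmas 5 and 2 with $m=2\lfloor n/5\rfloor$.

**(c) The strategy.** Put $p=1/e$, $\varepsilon=10^{-9}$ and $\delta=10^{-7}$. Round each $x_t\le1$ down to $0$, and each other $x_t$ down to an integer power of $e^\varepsilon$. The rounded sequences form a finite set $\Omega$, on which $\ln\mathrm{OPT}\ge(p-2\varepsilon)n$.

A money-making strategy on $\Omega$, applied to the rounded quotes, is money-making against $(n,\Pi)$. By Lemma 1(b), it suffices to rule out a $2$-fair sequence with values in $\Omega$.

Suppose $x$ is one, and set $x_{n+1}=x_{n+2}=0$. Define
$$g_t=\ln\max\{1,x_t\},\qquad G_t=\sum_{i\le t}g_i,\qquad \ell_t=px_t-g_t .$$
The inequality $e^y-1-y\ge y^2/e$ holds for $y\ge-1$. Using it at $y=g_t-1$ when $x_t>1$, we obtain
$$\operatorname{dist}(g_t,\mathbb Z)^2\le e\,\ell_t . \tag{8}$$
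Let
$$V_t=G_t+p\,\mathbf E[x_{t+1}+x_{t+2}\mid H_t]-(t+2)p .$$
Fairness gives $V_0\le0$ and $\mathbf E[V_{t+1}+\ell_{t+1}\mid H_t]\le V_t$. Also, $V_n\ge-2\varepsilon n-2p$ always.

**Claim:** Every possible history of length $t\le n-30$ has a possible continuation with $V_{t+30}<V_t-\delta$.

Suppose not, and condition on that history. Since $V$ is a supermartingale, $V_u\ge V_t-\delta$ for $t\le u\le t+30$. Consequently,
$$\mathbf E(V_u-V_t)^+\le\delta,\qquad \sum_{i=t+1}^{t+30}\mathbf E\,\ell_i\le\delta .$$

Consider the ten numbers $V_t-G_t+up$ for $u=t+3,t+6,\dots,t+30$. Modulo $1$ they advance in steps of $3p-1=0.1036\ldots$, so they meet every arc of length $0.104$. Fix $u$ for which the number equals $k+\varphi$, with $k$ an integer and $0.08\le\varphi\le0.184$. Then
$$G_u-G_t-k=\varphi+(V_u-V_t)+2p-p\,\mathbf E[x_{u+1}+x_{u+2}\mid H_u]. \tag{9}$$

Let $N$ be the integer obtained from the left side by rounding each of $g_{t+1},\dots,g_u$ to a nearest integer. Let $\Delta$ be the sum of the absolute rounding errors. By (8) and Cauchy–Schwarz, $\mathbf E\Delta\le\sqrt{30e\delta}<0.0029$. Taking expectations in (9) and using fairness gives
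$$\mathbf EN\ge\varphi-\delta-\mathbf E\Delta>0.07 .$$

On the other hand, put $W=(V_u-V_t)^++\Delta$. Since $\varphi+2p<0.92$, (9) gives $N\le0.92+W$. As $N$ is an integer, this implies $N\le W/0.08$. Therefore $\mathbf EN<0.003/0.08<0.04$. This contradiction proves the claim.

Apply the claim repeatedly, and finish with steps on which $V$ does not increase. We obtain a possible sequence with $V_n\le-\delta\lfloor n/30\rfloor$. Since $\delta/30>2\varepsilon$, this contradicts the lower bound on $V_n$ for large $n$. ∎

### Proof of Theorem 2

If $\xi$ marks the good days, then $x_t-1=(1-1/\alpha)(\xi_t/\beta-1)$. So playing $s_t$ against $x$ is the same as playing $(1-1/\alpha)s_t$ against $\xi/\beta$, and gains in the two games have the same sign.

(a) This follows from Lemmas 1, 4 and 5.

(b) Put $k=\lceil\Phi(0)\rceil$, which may be infinite. If $mk\le n$, draw one good day independently from each interval $((j-1)k,\ (j-1)k+\Phi(0)]$, $j\le m$, as in (6). None of these intervals overlaps, so only case (i) in the proof of Lemma 5 arises. The sequence $\xi/\beta$ is strongly $1$-fair, and Lemma 1(c) applies.

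Now let $mk>n$, and suppose $\xi$ satisfies (1). Construct a possible value of $\xi$ by choosing $0$ on each day whenever $0$ has positive conditional probability.

Consider the start of this sequence, or the moment just after a $1$. Such a $1$ was certain given the earlier days, so it reveals nothing. The next day is therefore good with conditional probability at most $\beta$. Let $z_i$ be the conditional probability that the next $i$ days are all bad. By (1),
$$z_i\ge z_{i-1}-\beta z_{i-2},\qquad z_0=z_{-1}=1 .$$
Let $Z_i$ be given by (2) for the weights of $(0,\infty)$. Induction gives $z_i/z_{i-1}\ge Z_i/Z_{i-1}>0$ for $i<k$.

So every $1$ in our sequence is immediately preceded by at least $k-1$ zeros. The sequence has at most $n/k<m$ ones. Thus no fair sequence lies in the adversary's set, and Lemma 1(b) applies.

(c) By Lemma 3(b), $\Phi^m(0)=m/\beta$. Constant stakes have positive gain when $m>\beta n$. If $\alpha\le2$, then $\beta\ge1/3$, and Lemma 5 with $\tau=3$ gives the randomized lower bound. ∎

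### Proof of Theorem 3

Write $p=\beta$ and $p_\tau=\tau^\tau/(\tau+1)^{\tau+1}$. We use two known facts.

1. The sequence defined by $Z_t=1$ for $t\le0$ and $Z_t=Z_{t-1}-pZ_{t-\tau-1}$ for $t\ge1$ stays positive if and only if $p\le p_\tau$. See [10] and [11, § 4.2].
2. Let $\Phi$ be continuous and strictly increasing, with $\Phi(u+1)=\Phi(u)+1$. Its rotation number $\lim_j\Phi^j(0)/j$ exists, is monotone in $\Phi$, and is continuous under uniform convergence. It equals a rational $b/a$ if and only if $\Phi^a(u)=u+b$ for some $u$. See [8, § 11.1].

For $p\le p_\tau$ we have $\Phi(0)=\infty$, so one good day suffices. For $p>p_\tau$, Theorem 2(a) shows that $c_\tau$ is the reciprocal of the rotation number. By Lemma 3, it is continuous and monotone there, and equals $p$ when $\tau p\ge1$. As $p$ decreases to $p_\tau$, we have $\Phi(0)\to\infty$. The rotation number is at least $\Phi(0)-1$, so $c_\tau\to0$.

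Now let $p_\tau<p<1/\tau$. We show that no iterate of $\Phi$ is a translation. The reason is that $\Phi$ has corners, a familiar cause of locking for circle maps [9].

On a square $u\in[f-1,f]$, $v\in[d-1,d]$ with $f<d$, the function $Z(w((u,v]))$ is a polynomial. Its partial derivatives are $pY_{f+\tau+1}$ and $-pZ_{d-\tau-1}$. By the implicit function theorem, $\Phi$ has positive one-sided derivatives
$$\Phi'_\pm(u)=\frac{Y_{f+\tau+1}}{Z_{d-\tau-1}},$$
computed for the weights of $(u,\Phi(u)]$. For the left derivative, $(f,d)=(\lceil u\rceil,\lceil\Phi(u)\rceil)$. For the right derivative, $(f,d)=(\lfloor u\rfloor+1,\lfloor\Phi(u)\rfloor+1)$.

Since $Y_t$ is nondecreasing and $Z_t$ is nonincreasing, $\Phi'_+\ge\Phi'_-$ everywhere. At $u=0$ the inequality is strict, because $\Phi(0)\ge1/p>\tau$ gives
$$Y_{\tau+2}-Y_{\tau+1}=w_{\tau+1}Y_{2\tau+2}>0 .$$
By the chain rule, every iterate of $\Phi$ has a corner at $0$.

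Finally, take a rational $a/b\in(0,1/\tau)$. By continuity, $c_\tau=a/b$ at some $p_0\in(p_\tau,1/\tau)$. At $p_0$, the function $\Phi^a(u)-u-b$ has a zero but is not identically zero. It is continuous and strictly decreasing in $p$. So it takes both signs for all $p$ in an interval on one side of $p_0$, and $c_\tau=a/b$ on that interval.

An interval on which $c_\tau$ is not constant contains such a plateau. An interval on which it is constant lies in one, because a strictly monotone family of circle homeomorphisms takes each irrational rotation number at most once [8, § 11.1]. Hence the plateaus are dense. ∎
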